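# Estimates of covering numbers and approximation rates of convex hulls of ridge functions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex hulls of ridge functions of $d$ variables are studied in the supremum norm, at accuracies that are at most polynomially small in $d$. The rate $\sqrt{d/n}$, obtained by sampling $n$ terms at random, is shown to be optimal up to a constant factor. For sigmoidal perceptron networks this holds in the worst case. For activations of negative type it holds for every function with a diffuse representing measure. A lower bound of order $d^2/\varepsilon^2$ on the logarithms of covering numbers is also derived. It follows that, in this range, the least spherical cap discrepancy of $n$ points has order $\sqrt{d/n}$, and that Gordon's bound $n=O(d/\varepsilon^2)$ for $(1+\varepsilon)$-embeddings of $\ell_2^d$ into $\ell_1^n$ is optimal. The proofs use test functionals built from nearly orthogonal tensor powers of weight vectors.

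*Keywords:* Convex hulls; Covering numbers; Uniform approximation; Generalized Hadamard matrices; Spherical cap discrepancy; Zonotopes

## 1. Introduction

The theorem of Maurey, Jones and Barron [3] states that elements of the convex hull of a bounded subset of a Hilbert space can be approximated by $n$ terms at the rate $n^{-1/2}$. Its tightness was studied through covering numbers by Makovoz [15], and by Kůrková and Sanguineti [12], who combined orthogonal subsets of convex hulls with generalized Hadamard matrices. For perceptron networks with a fixed number $d$ of inputs, the sharp exponents are now known [18,19].

In the supremum norm the dimension enters the estimate, and sampling gives the rate $\sqrt{d/n}$. This rate occurs in uniform approximation by perceptron networks [2,7,9] and in the discrepancy of random points on a sphere. It also occurs in Gordon's theorem [8] that $\ell_2^d$ embeds into $\ell_1^n$ with distortion $1+\varepsilon$ for $n=O(d/\varepsilon^2)$. In each case one asks whether a careful choice of the terms can do better than a random one.

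The classical lower bounds, such as those of Beck [4] for caps and of Bourgain, Lindenstrauss and Milman [5] for embeddings, estimate a mean-square error. For every fixed probability measure on the inputs, this error can be made $O(n^{-1/2})$ independently of $d$ (see [6] for caps). So these arguments cannot produce the factor $\sqrt d$. When the terms must be taken from a prescribed list, as in graph sparsification, $d/\varepsilon^2$ terms are needed for some targets [1]. Without that restriction, the closest results known to us are those of Li, Wang and Woodruff [13]. Up to logarithms, some $d$-dimensional subspaces of $\ell_1$ require $\varepsilon^{-2}$ coordinates, and describing their norms requires $d/\varepsilon^2$ bits. To our knowledge, the necessity of $d/\varepsilon^2$ terms was open in all three problems above.

We prove this necessity, with no logarithmic loss, whenever $1/\varepsilon$ is bounded by a fixed power of $d$. As in [12], we start from nearly orthogonal sets. However, we test an error function on a random input whose distribution depends on that function. The input is Gaussian, displaced by a polynomial vector field of length about $\sqrt d$. A signed average over such inputs responds to each unmatched unit with strength $\sqrt{d/n}$, and all remaining terms are smaller by a power of $d/n$.

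Section 2 fixes notation. Section 3 states the lower bounds, and Section 4 proves them. Section 5 treats perceptron networks, and Section 6 treats discrepancy and embeddings. Section 7 lists limitations.

## 2. Preliminaries

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $|\cdot|$ for the Euclidean norm of vectors and tensors. A tensor $A$ is identified with a multilinear form, and $A[w]=A(w,\dots,w)$. The letter $\gamma$ denotes a standard normal variable, independent of all others. Positive constants $c,C$ may depend on the activation and on the parameters $q,K,V$ introduced below. They never depend on $d,n,N$ or $\varepsilon$.

For a subset $G$ of a normed space, $\operatorname{conv}G$ is its convex hull and $\operatorname{conv}_nG$ is the set of convex combinations of $n$ of its elements. By $\mathcal N(G,\|.\|,\varepsilon)$ we denote the least cardinality of an $\varepsilon$-net in $G$. For $h:\mathbb R^d\to\mathbb R$ we put
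$$\|h\|_*=\sup_{x\in\mathbb R^d}\frac{|h(x)|}{1+|x|^2/d}.$$
A lower bound in this norm is also a lower bound in the supremum norm. For functions homogeneous of degree $p\in(0,2)$, it equals the supremum over $|x|=\sqrt d$ up to a factor 2.

For $\psi:\mathbb R\to\mathbb R$ and a probability measure $\mu$ on $\mathbb S$, let
$$\psi_w(x)=\psi(w\cdot x),\qquad G_d(\psi)=\{\psi_w\mid w\in\mathbb S\},\qquad f_\mu=\int\psi_w\,d\mu(w).$$

We use four standard facts.

**(F1)** If $Y$ is a polynomial of degree at most $k$ in Gaussian variables, then $\mathbb E|Y|^j\le C_{j,k}(\mathbb EY^2)^{j/2}$ [10, Chapter 5].

**(F2)** Let $\zeta,\xi$ be jointly normal standard variables with correlation $t$. If $H$ is smooth with polynomially bounded derivatives, then $\frac{d}{dt}\mathbb EH(\zeta,\xi)=\mathbb E\,\partial_1\partial_2H(\zeta,\xi)$.

**(F3)** For $J\ge2$, $F\in C^J[0,1]$ and $0<t\le1$,
$$|F'(0)|\le C_J\big(t^{-1}\sup|F|+t^{J-1}\sup|F^{(J)}|\big).$$
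This follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $J$.

**(F4)** For probability measures on $\mathbb R^d$, let $\operatorname{Disc}(\mu,\nu)$ be the supremum of $|\mu(H)-\nu(H)|$ over half-spaces $H$. The empirical measure $\mu$ of $n$ independent samples from $\nu$ satisfies $\mathbb E\operatorname{Disc}(\mu,\nu)\le C\sqrt{d/n}$ [20, Section 8.3].

## 3. Lower bounds

**Definition 3.1.** A function $\psi$ is of *negative type* if
$$\psi(t)=\int_0^\infty(1-\cos\lambda t)\,dm(\lambda)$$
for a nonzero measure $m$ on $(0,\infty)$ with $\int\min(1,\lambda^2)\,dm<\infty$.

**Example 3.2.** The functions $1-\cos t$, $1-e^{-t^2/2}$, and $|t|^p$ with $0<p<2$ are of negative type. The even part of $\max(t,0)$ is $|t|/2$, so both theorems below also hold for rectified linear units. Our definition excludes $t^2$, for which $d$ terms always suffice.

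**Theorem 3.3.** *Let $\psi$ be of negative type and $q$ a positive integer. There are $c,\varepsilon_0>0$ such that, whenever $d^{-q}\le\varepsilon\le\varepsilon_0$,*
$$\log\mathcal N(\operatorname{conv}G_d(\psi),\|.\|_*,\varepsilon)\ge c\,\frac{d^2}{\varepsilon^2}.$$

Covering numbers do not tell whether a particular function, such as the Euclidean norm, is hard to approximate. Our main theorem concerns individual functions.

**Definition 3.4.** A probability measure $\nu$ on $\mathbb S$ is *$(r,K)$-diffuse* if $\int(w\cdot x)^{2r}d\nu(w)\le(K/d)^r$ for every $x\in\mathbb S$.

**Example 3.5.** The uniform measures on $\mathbb S$ and on the normalized Hamming cube $\{\pm d^{-1/2}\}^d$ are $(r,2r)$-diffuse for every positive integer $r$.

**Theorem 3.6.** *Let $\psi$ be of negative type, $q\ge2$ an integer, and $K\ge1$. There are $c,d_0>0$ with the following property. If $d\ge d_0$, $d\le n\le d^q$, and $\nu$ is $(q+1,K)$-diffuse, then every $g\in\operatorname{conv}_nG_d(\psi)$ satisfies*
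$$\|f_\nu-g\|_*\ge c\sqrt{d/n}.$$

For Lipschitz $\psi$, this is tight. Indeed, by symmetrization and contraction [20, Chapter 6], an average of $n$ independent samples has expected error $O(\rho/\sqrt n)$ on the ball of radius $\rho$. Summing over $\rho=2^j\sqrt d$ with weights $4^{-j}$ gives error $O(\sqrt{d/n})$ in $\|.\|_*$, for every $\nu$. Rounding the sampled vectors to a $c\varepsilon/\sqrt d$-net in $\mathbb S$ then shows that Theorem 3.3 is tight up to a factor $\log(d/\varepsilon)$.

## 4. Proofs of the lower bounds

The gain of $\sqrt d$ comes from letting one argument of a multilinear form depend on the others, as in Littlewood's mixed-norm inequality [14]. The main task is to retain this gain for functions that are not multilinear.

Let $k\ge2$, and let $A$ be a tensor of order $k+1$ that is symmetric in its last $k$ arguments. Take standard Gaussian vectors $z,z_1,\dots,z_k$ in $\mathbb R^d$ and random signs $\omega_0,\dots,\omega_k$, all independent. Define
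$$X=z+\omega_0A(\cdot,z_1,\dots,z_k)+\sum_{j=1}^k\omega_jz_j,\qquad \Lambda_Ah=\mathbb E[\omega_0\cdots\omega_k\,h(X)].$$
As $\mathbb E|X|^2=(k+1)d+|A|^2$, we have
$$|\Lambda_Ah|\le\big(k+2+|A|^2/d\big)\|h\|_*.\tag{1}$$

For $w\in\mathbb S$ and $0\le l\le k$, let $a_l(w)$ be the norm of the tensor obtained by substituting $w$ for the first $l+1$ arguments of $A$. Then $a_0\ge a_1\ge\dots\ge a_k=|A[w]|$. Put
$$R(w)=\max\Big\{a_{l_1}(w)\cdots a_{l_j}(w)\ \Big|\ 2\le j\le k,\ 1\le l_i\le k,\ \sum_i l_i\ge k\Big\}.$$
For a measurable function $\phi$ of at most quadratic growth, let $\tilde\phi(t)=\mathbb E\phi(t+\gamma)$.

**Lemma 4.1.** *Suppose that $|\tilde\phi^{(j)}|\le D$ for $k+1\le j\le2k$. For every $w\in\mathbb S$ there is a random variable $\tau\ge0$ with $\mathbb E\tau\le a_0(w)^2$ such that*
$$|\Lambda_A\phi_w-b(w)A[w]|\le C_kD\,R(w),\qquad b(w)=\mathbb E\,\tilde\phi^{(k+1)}\big(\sqrt{k+\tau}\,\gamma\big).$$

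**Proof.** Write $z_j=\xi_jw+z_j'$ with $z_j'\perp w$, and let $Y(\xi)=A(w,z_1,\dots,z_k)$. For fixed $z_1',\dots,z_k'$, this is affine in each $\xi_j$. Averaging over $z$ gives
$$\Lambda_A\phi_w=\mathbb E\Big[\omega_0\cdots\omega_k\,\tilde\phi\Big(\omega_0Y(\xi)+\sum_j\omega_j\xi_j\Big)\Big].$$
By (F2), $\mathbb E[\omega_jH(\omega_j\xi_j,\xi_j)]=\mathbb E\,\partial_1\partial_2H(\zeta_j,\xi_j)$, where the correlation of $\zeta_j$ and $\xi_j$ is drawn uniformly from $[-1,1]$. Apply this identity for each $j$ and set $\zeta=\sum_j\zeta_j$. The chain rule yields
$$\Lambda_A\phi_w=\sum_\pi\mathbb E\Big[\omega_0^{1+|\pi|}\,\tilde\phi^{(k+|\pi|)}(\omega_0Y(\xi)+\zeta)\prod_{I\in\pi}\partial_IY(\xi)\Big],$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

We have $\mathbb E(\partial_IY)^2=a_{|I|}(w)^2$. By Hölder's inequality and (F1), the terms with $|\pi|\ge2$ contribute at most $C_kDR(w)$ in absolute value.

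The remaining term is $A[w]\,\mathbb E\tilde\phi^{(k+1)}(\omega_0Y(\xi)+\zeta)$. Since
$$\mathbb E(Y(\xi)-Y(0))^2\le\sum_{I\ne\emptyset}a_{|I|}(w)^2\le2^ka_1(w)^2,$$
replacing $Y(\xi)$ by $Y(0)$ changes it by at most $2^{k/2}Da_k(w)a_1(w)\le 2^{k/2}DR(w)$.

The variable $Y(0)=A(w,z_1',\dots,z_k')$ is independent of $\zeta$, which is normal with variance $k$. Given $z_2',\dots,z_k'$, it is centered normal, and its conditional variance $\tau$ satisfies $\mathbb E\tau\le a_0(w)^2$. □

We need the sign of $b$ in two cases. If $\psi$ is of negative type, then $\tilde\psi(t)=\int(1-e^{-\lambda^2/2}\cos\lambda t)\,dm$, and each derivative of order at least two is bounded. For odd $k$ we get $b(w)=\iota\,\mathbb E\beta(\tau)$, where the sign $\iota$ depends only on $k$ and
$$\beta(s)=\int\lambda^{k+1}e^{-\lambda^2(k+1+s)/2}\,dm(\lambda).$$
For the Heaviside function $\vartheta$ and even $k$, the same holds with $\beta(s)=c_k(k+1+s)^{-(k+1)/2}$. In both cases $\beta$ is positive, decreasing and convex. By Jensen's inequality,
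$$0<\beta(a_0(w)^2)\le\iota\,b(w)\le\beta(0).\tag{2}$$

The next lemma controls $R$ for sums of nearly orthogonal tensor powers.

**Lemma 4.2.** *Let $r\ge2$, $k\ge4r-1$, $\theta=1/(2r-2)$, $0<\alpha\le1$, and $B,L\ge1$. For finitely many vectors $u_j$ with $|u_j|\le1$ and numbers $y_j\ge0$, put*
$$A=\sqrt\alpha\sum_jy_ju_j^{\otimes(k+1)},\qquad Z(w)=\sum_jy_j(u_j\cdot w)^{2r}.$$
*Suppose that $\alpha\sum_jy_j(u_j\cdot w)^2\le B$ for all $w\in\mathbb S$, and that $Z(u_i)\le L$ for all $i$. Then for all $w\in\mathbb S$,*
$$a_0(w)^2\le BL,\qquad R(w)\le(BL)^{k/2}\alpha^{1/2+\theta}Z(w).$$

**Proof.** Put $\rho_j=u_j\cdot w$, $\Gamma=\sqrt{BL}$, and $t=\alpha Z(w)/B$, so that $t\le1$. For $0\le l\le r-1$ we have $k-l\ge2r$, and hence
$$a_l^2=\alpha\sum_{i,j}y_iy_j(\rho_i\rho_j)^{l+1}(u_i\cdot u_j)^{k-l}\le L\alpha\sum_iy_i\rho_i^{2l+2}\le BL\,t^{l/(r-1)}.$$
The first inequality uses $2|\rho_i\rho_j|^{l+1}\le\rho_i^{2l+2}+\rho_j^{2l+2}$. The second is Hölder's inequality between the exponents $2$ and $2r$. By monotonicity of $a_l$,
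$$a_l\le\Gamma t^{\theta\min(l,r-1)}\qquad(0\le l\le k).\tag{3}$$
The triangle inequality also gives
$$a_l\le\sqrt\alpha\,Z(w)=Bt/\sqrt\alpha\qquad(l\ge2r-1).\tag{4}$$

Consider a product in the definition of $R$. If every $l_i\le2r-2$, then $\min(l_i,r-1)\ge l_i/2$. So the exponents in (3) sum to at least $\theta k/2\ge1$, and the product is at most $\Gamma^kt\le\Gamma^k\alpha Z(w)$. This suffices because $\theta\le1/2$.

Otherwise we may assume $l_1\ge2r-1$. A geometric mean of (3) and (4) gives
$$a_{l_1}\le(\Gamma t^{1/2})^{2\theta}(Bt/\sqrt\alpha)^{1-2\theta}\le\Gamma B\,t^{1-\theta}\alpha^{\theta-1/2}.$$
Moreover, $a_{l_2}\le\Gamma t^\theta$ and the other factors are at most $\Gamma$. The product is at most $\Gamma^kBt\,\alpha^{\theta-1/2}=\Gamma^k\alpha^{1/2+\theta}Z(w)$. □

**Definition 4.3.** Vectors $w_1,\dots,w_N\in\{\pm d^{-1/2}\}^d$ form a *Hadamard frame* if $|w_i\cdot w_j|\le d^{-1/3}$ for $i\ne j$, and $\sum_j(w_j\cdot w)^2\le B_0N/d$ for all $w\in\mathbb S$. Here $B_0\ge1$ is a sufficiently large absolute constant.

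Up to normalization, these vectors are rows of a generalized Hadamard matrix [11]. If $d\le N\le d^q$ and $d$ is large, independent uniform vectors form a Hadamard frame with probability at least $1/2$. This follows from Hoeffding's inequality and the bound $C\sqrt N$ on the norm of a random $N\times d$ sign matrix [20, Section 4.4].

For such a frame and $r=3q+1$, we have $\sum_{j\ne i}|w_i\cdot w_j|^r\le d^{-1/3}$. So the Gram matrix of the tensors $w_j^{\otimes r}$ has norm at most 2, and
$$\sum_j(w_j\cdot w)^{2r}\le2\qquad\text{for every }w\in\mathbb S.\tag{5}$$

**Lemma 4.4.** *Let $\psi$ be of negative type or equal to $\vartheta$, let $q\ge2$ be an integer, and let $V\ge1$. There are $\eta,\alpha_0,c>0$ with the following property. Let $w_1,\dots,w_N$ be a Hadamard frame with $d/\alpha_0\le N\le d^q$, and let*
$$f=\frac1N\sum_j\psi_{w_j},\qquad g(x)=\sum_ic_i\phi_i(v_i\cdot x),\qquad v_i\in\mathbb S,\quad\sum_i|c_i|\le V.$$
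*Here each $\phi_i$ is either $\psi$ or a measurable function bounded by 1. Suppose that at least half of the indices $j$ satisfy $\max_i|w_j\cdot v_i|\le\eta$. Then there is a tensor $A$, of order depending only on $q$ and $\psi$, with $|A|^2\le2d$ and*
$$|\Lambda_A(f-g)|\ge c\sqrt{d/N}.$$

**Proof.** Let $W$ be the set of these indices, $\alpha=d/N$, and $r=3q+1$. Take $k=4r$ if $\psi=\vartheta$, and $k=4r-1$ otherwise. Put $A=\sqrt\alpha\sum_{j\in W}w_j^{\otimes(k+1)}$. By (5), $|A|^2\le2d$ and Lemma 4.2 applies with $B=B_0$ and $L=2$. So on all of $\mathbb S$ we have $a_0^2\le2B_0$ and $R\le C\alpha^{1/2+\theta}$.

The number $A[w_j]/\sqrt\alpha$ differs from the indicator of $j\in W$ by at most $d^{-1/3}$. Lemma 4.1 and (2) give
$$\iota\,\Lambda_Af\ge\sqrt\alpha\Big(\tfrac12\beta(2B_0)-\beta(0)d^{-1/3}-C\alpha^\theta\Big).$$
By (5) and the definition of $W$, we have $|A[v_i]|\le2\eta\sqrt\alpha$. One constant $D$ serves all the $\phi_i$ in Lemma 4.1, so
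$$|\Lambda_Ag|\le CV\sqrt\alpha\,(\eta+\alpha^\theta).$$
Choose $\eta$ and $\alpha_0$ small. As $\alpha\ge d^{1-q}$, a small $\alpha_0$ also forces $d$ to be large. □

**Proof of Theorem 3.3.** Apply Lemma 4.4 with $V=1$ and with $2q+1$ in place of $q$. By (1), its conclusion implies $\|f-g\|_*\ge c_1\sqrt{d/N}$, where we may assume $c_1\le1$. Put $N=\lfloor c_1^2d/(9\varepsilon^2)\rfloor$. For small $\varepsilon_0$, this $N$ is admissible and $d$ is large.

Fix an average $g$ of $N$ elements of $G_d(\psi)$, and draw $w_1,\dots,w_N$ independently from the normalized cube. By Hoeffding's inequality, the condition on half of the indices fails with probability at most
$$2^N\big(2Ne^{-\eta^2d/2}\big)^{N/2}\le e^{-\eta^2Nd/8}.$$
Thus, given fewer than $\frac12e^{\eta^2Nd/8}$ such averages, some Hadamard frame satisfies the condition for all of them. Its average is at distance at least $3\varepsilon$ from each. Repeating this produces a $3\varepsilon$-separated set with at least $\frac12e^{\eta^2Nd/8}$ elements. □

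In Theorem 3.6 the weight vectors of $g$ are arbitrary, and they may cluster at many scales. We first show that a small error forces approximate orthogonality of their tensor powers. This step extracts a linear term by interpolation, in the spirit of Pisier's estimate of the Rademacher projection [17]. It loses a small power of $d/n$, which the exponent $\theta$ in Lemma 4.2 then absorbs.

**Proof of Theorem 3.6.** Write $g=f_\mu$ with $\mu=\sum_{i=1}^nc_i\delta_{w_i}$. Put $\alpha=d/n$, $r=q+1$, and $h=f_\mu-f_\nu$. We may assume $\alpha\le\alpha_0$ for any fixed $\alpha_0>0$, by increasing $n$ to $\lceil d/\alpha_0\rceil\le d^2$ if necessary. We may also assume $\|h\|_*\le\sqrt\alpha$. Let $\theta=1/(2r-2)$, and fix an integer $J\ge(4r+1)/\theta$.

*Step 1: a moment tensor.* Regard $M=\int w^{\otimes2r}d(\mu-\nu)$ as a $d\times d^{2r-1}$ matrix. Let $M=\sum_is_i\,e_i\otimes E_i$ be its singular value decomposition, with $s_1\ge s_2\ge\dots>0$. The tensors $E_i$ are symmetric. For $U=\sum_ie_i\otimes E_i$ we have $|U|^2\le d$ and $a_0\le1$ on $\mathbb S$.

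Let $F(s)=\Lambda_{sU}h$ for $s\in[0,1]$, with $k=2r-1$. By (1), $|F|\le C\sqrt\alpha$. Differentiating the first formula in the proof of Lemma 4.1 and using (F1) gives $|F^{(J)}|\le C$. For the tensor $sU$ we have $R\le s^2$ and $a_0\le s$. So Lemma 4.1 and (2) give
$$|F'(0)|=\beta(0)\langle U,M\rangle=\beta(0)\sum_is_i.$$
By (F3) with $t=\alpha^{1/(2J)}$,
$$\Big(\sum_is_i\Big)^2\le C\alpha^{1-1/J}.\tag{6}$$

*Step 2: a projection.* Let $\kappa>0$ be a small constant. Let $Q$ project onto the span of the $e_i$ with $i\le\lceil\kappa d\rceil$ and of the leading $\lceil\kappa d\rceil$ eigenvectors of $\int ww^Td\mu$. For large $d$ its rank is at most $4\kappa d$. Put $P=I-Q$ and $u_i=Pw_i$. Since $\int ww^Td\mu$ has trace 1,
$$\sum_ic_i(u_i\cdot x)^2\le\frac{|x|^2}{\kappa d}.\tag{7}$$
By (6),
$$|P^{\otimes2r}M|^2\le\sum_{i>\kappa d}s_i^2\le\frac{C\alpha^{1-1/J}}{d}=\frac{C\alpha^{-1/J}}n.$$
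Diffuseness gives $|\int w^{\otimes2r}d\nu|^2\le(K/d)^r\le C/n$. Hence
$$\sum_{i,j}c_ic_j(u_i\cdot u_j)^{2r}\le\frac{C_1\alpha^{-1/J}}n.\tag{8}$$

We check that the projection retains most of the weight vectors. The function $\Psi(s)=\mathbb E\psi(\sqrt s\,\gamma)=\int(1-e^{-\lambda^2s/2})\,dm$ is concave, increasing and continuous, with $\Psi(0)=0<\Psi(1)$. Diffuseness and Hölder's inequality give $\int|Qw|^2d\nu\le4K\kappa$. Therefore
$$\Psi(1)\int|Qw|^2d\mu\le\mathbb Ef_\mu(Qz)\le\mathbb Ef_\nu(Qz)+2\|h\|_*\le\Psi(4K\kappa)+2\sqrt\alpha.$$
For small $\kappa$ and $\alpha_0$ we obtain
$$\int|Qw|^2d\mu\le\tfrac18.\tag{9}$$

*Step 3: the test tensor.* Let $W$ be the set of indices $i$ such that
$$|u_i|^2\ge\frac12,\qquad c_i\ge\frac1{4n},\qquad\sum_jc_j(u_i\cdot u_j)^{2r}\le\frac{4C_1\alpha^{-1/J}}n.$$
By (8), (9) and Markov's inequality, each condition excludes mass at most $1/4$. So $\sum_{i\in W}c_i\ge1/4$.

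As in the construction of an equilibrium measure, maximize
$$2\sum_{i\in W}y_i-\sum_{i,j\in W}y_iy_j(u_i\cdot u_j)^{4r}$$
over $y\in[0,\infty)^W$. The maximum exists, because the matrix has nonnegative entries and diagonal entries at least $2^{-4r}$. At a maximum,
$$\sum_{j\in W}y_j(u_i\cdot u_j)^{4r}\ge1\quad\text{for }i\in W,\quad\text{with equality if }y_i>0.\tag{10}$$
In particular $y_i\le2^{4r}\le Cnc_i$.

From now on let $k=4r-1$, and define $A$ and $Z$ from these $y_j,u_j$ as in Lemma 4.2. By (10),
$$|A|^2=\alpha\sum_iy_i\le2^{4r}d,\qquad A[w_i]\ge\sqrt\alpha\quad(i\in W).$$
Also, $0\le A[w]\le\sqrt\alpha\,Z(w)$ on $\mathbb S$.

By (7) and the definition of $W$, Lemma 4.2 applies with $B=C$ and $L=C\alpha^{-1/J}$. Furthermore,
$$\int Z\,d\mu\le C\alpha^{-1/J},\qquad\int Z\,d\nu\le2^{4r}n(K/d)^r\le\frac Cd.$$
Since $(k/2+1)/J\le\theta/2$, it follows that
$$\int R\,d(\mu+\nu)\le C\alpha^{(1+\theta)/2}.\tag{11}$$

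*Step 4: conclusion.* The tensor $A(w,\cdot,\dots,\cdot)$ depends only on $Pw$. So (7) gives $\int a_0^2\,d\mu\le|A|^2/(\kappa d)\le C_2$. Thus the indices $i\in W$ with $a_0(w_i)^2\le8C_2$ carry mass at least $1/8$. By (2), $\iota\,b(w)A[w]\ge0$ for every $w$. Lemma 4.1 and (11) now yield
$$\iota\,\Lambda_Ah\ge\sqrt\alpha\Big(\tfrac18\beta(8C_2)-\frac Cd-C\alpha^{\theta/2}\Big).$$
For large $d_0$ and small $\alpha_0$, the right-hand side is at least $c\sqrt\alpha$. The theorem follows from (1). □

## 5. Application to neurocomputing

A *sigmoidal* is a measurable function $\sigma$ with limits 0 at $-\infty$ and 1 at $+\infty$. Let $P_d(\sigma)$ be the set of functions $x\mapsto\sigma(a\cdot x+b)$ on $[0,1]^d$, with arbitrary $a\in\mathbb R^d$ and $b\in\mathbb R$.

If $\sigma$ is non-decreasing, then $(a,b)\mapsto\sigma(a\cdot x+b)$ is an average of characteristic functions of half-spaces. So (F4), applied to the positive and negative output weights separately, gives the known uniform rate $C\sqrt{d/n}$ on $\operatorname{conv}(P_d(\sigma)\cup-P_d(\sigma))$ [2,7]. The next theorem shows that this rate is tight, even when the approximating network may use larger output weights than the target.

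**Theorem 5.1.** *Let $\sigma$ be a sigmoidal with $|\sigma|\le1$, $q\ge2$ an integer, and $V\ge1$. There are $c,d_0>0$ such that, for $d\ge d_0$ and $d\le n\le d^q$, some $f\in\operatorname{conv}P_d(\sigma)$ satisfies*
$$\sup_{x\in[0,1]^d}\Big|f(x)-\sum_{i=1}^nc_i\,\sigma(a_i\cdot x+b_i)\Big|\ge c\sqrt{d/n}$$
*for all $a_i,b_i,c_i$ with $\sum_i|c_i|\le V$.*

**Proof.** Apply Lemma 4.4 to $\vartheta$, with $q+1$ in place of $q$, so that $r=3q+4$. Let $N=n\lceil\max(4\eta^{-2r},1/\alpha_0)\rceil$, which is at most $d^{q+1}$ for large $d$. Fix a Hadamard frame of size $N$ and put $f_\infty=N^{-1}\sum_j\vartheta_{w_j}$.

By (5), a unit vector has $|w_j\cdot v|>\eta$ for at most $2\eta^{-2r}$ indices $j$. Hence every network $g$ as in the statement, regarded as a function on $\mathbb R^d$, satisfies the hypothesis of Lemma 4.4. So $|\Lambda_A(f_\infty-g)|\ge c\sqrt{d/n}$ for some $A$ with $|A|^2\le2d$.

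Let $f_T(x)=N^{-1}\sum_j\sigma(Tw_j\cdot x)$. Each variable $w_j\cdot X$ has density at most 1. So $\Lambda_A(f_T-f_\infty)\to0$ as $T\to\infty$, uniformly in $A$. By Chebyshev's inequality,
$$|\Lambda_A(f_T-g)|\le\sup_{[-T,T]^d}|f_T-g|+Cd/T^2.$$
For a large $T$, independent of $g$, this proves the estimate on $[-T,T]^d$. An affine change of variables transfers it to $[0,1]^d$. □

## 6. Application to discrepancy and embeddings

**Corollary 6.1.** *Let $\nu$ be uniform on $\mathbb S$ or on $\{\pm d^{-1/2}\}^d$. For $d\ge d_0(q)$ and $d\le n\le d^q$,*
$$c_q\sqrt{d/n}\le\inf_\mu\operatorname{Disc}(\mu,\nu)\le C\sqrt{d/n},$$
*where $\mu$ ranges over the probability measures on $\mathbb S$ with at most $n$ atoms.*

**Proof.** The function $\psi(t)=1-e^{-t^2/2}$ has total variation 2, so $\sup|f_\mu-f_\nu|\le2\operatorname{Disc}(\mu,\nu)$. Apply Theorem 3.6 and (F4). □

On the sphere, this is the spherical cap discrepancy. Thus no choice of polynomially many points, with any nonnegative weights summing to one, improves on random points by more than a constant factor.

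**Corollary 6.2.** *Let $0<p<2$ and let $q$ be a positive integer. There are $c,\varepsilon_0>0$ with the following property. If $d^{-q}\le\varepsilon\le\varepsilon_0$ and a linear map $T:\mathbb R^d\to\mathbb R^n$ satisfies $|x|\le\|Tx\|_p\le(1+\varepsilon)|x|$ for all $x$, then*
$$n\ge c\,d/\varepsilon^2.$$

**Proof.** Let $t_i$ be the nonzero rows of $T$. Let $\mu$ put mass proportional to $|t_i|^p$ at $t_i/|t_i|$, let $\nu$ be uniform on $\mathbb S$, and let $\psi(t)=|t|^p$. Then $f_\mu(x)$ is a multiple of $\|Tx\|_p^p$. Its values on any centered sphere differ by a factor of at most $1+3\varepsilon$. Its mean over the sphere through $x$ is $f_\nu(x)\le(|x|^2/d)^{p/2}$. So $\|f_\mu-f_\nu\|_*\le3\varepsilon$.

As $T$ is injective, $n\ge d$. We may assume $n\le d/\varepsilon^2\le d^{2q+1}$, and a small $\varepsilon_0$ forces $d$ to be large. Theorem 3.6 gives $3\varepsilon\ge c\sqrt{d/n}$. □

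For $1\le p<2$ this matches Gordon's upper bound [8]. For $p=1$ it says that a zonotope approximating the Euclidean ball within a factor $1+\varepsilon$ needs order $d/\varepsilon^2$ segments.

**Corollary 6.3.** *For $d^{-q}\le\varepsilon\le\varepsilon_0(q)$, any encoding of matrices $T$ with $d$ columns that determines all the values $\|Tx\|_1$ within a factor $1+\varepsilon$ uses at least $c_qd^2/\varepsilon^2$ bits for some $T$.*

**Proof.** For $\psi(t)=|t|$, the separated functions in the proof of Theorem 3.3 have the form $\|Tx\|_1$. By Definition 4.3 their norms $\|.\|_*$ are at most $\sqrt{B_0}$. So two of them with the same code are at distance at most $C\varepsilon$. Apply that proof with $C\varepsilon$ in place of $\varepsilon$. □

This improves the bound of [13] by a factor $d$.

## 7. Discussion

Orthogonal subsets of convex hulls give lower bounds in Hilbert spaces, where the sampling rate does not depend on the dimension. We have shown that nearly orthogonal tensor powers of the weight vectors also detect the additional factor $\sqrt d$ in the supremum norm. For the problems considered here, random sampling is therefore optimal at every polynomial size.

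Three restrictions remain. First, the constants depend on $q$. Some restriction on $n$ is unavoidable, because for fixed $d$ the rates improve as $n\to\infty$ [4,16,18]. We have not determined the transition between the two regimes. Second, Theorem 5.1 assumes a fixed bound on the sum of absolute values of the output weights, and Theorem 3.6 concerns convex combinations. Third, a logarithmic gap separates Theorem 3.3 from the upper bound given in Section 3.
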